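# Cost-Efficient Online Decision Making: Unmodified Thompson Sampling Has Optimal Θ(log T) Bayesian Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In cost-efficient online decision making, an agent pays for tests on each incoming instance until their outcomes settle a decision. For $n$ tests, $m$ labels and Beta priors, Rahbar, Åkerblom and Haghir Chehreghani bounded the Bayesian regret of Thompson Sampling by $O(mn\sqrt{T\log T})$. We show that the same algorithm has Bayesian regret $O(m^2n^5\log T)$ against the optimal adaptive testing policy, provided each test can affect the decision. The bound holds at every horizon, with no gap assumption and no forced exploration. Its order in $T$ is optimal on every instance: unless one policy is optimal for all parameters, every agent has regret $\Omega(\log T)$. In the sleeping semi-bandit model of the original analysis, we obtain $O(mn^2\log^3T)$ for i.i.d. feasible sets, and $O(\log^2T)$ for arbitrary feasible sets when $m$ and $n$ are fixed.

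## 1 Introduction

Many decisions are reached by buying information one piece at a time. A repair service, for example, runs checks on a faulty device until its protocol prescribes a single repair. The cheapest order of checks depends on outcome probabilities, and the service learns these only from the checks it pays for.

Rahbar et al. (2025) cast this form of *online decision making* (ODM) as a combinatorial multi-armed bandit (CMAB). Their main theorem states that Thompson Sampling with an exact oracle has Bayesian regret $O(mn\sqrt{T\log T})$. Recent work on sequential testing has shown that $\sqrt T$ is the worst-case rate, up to logarithms.

Under the Beta priors that the algorithm uses, we show that the true rate is $\log T$. This is below even the $\log^2T$ rate that is optimal for ordinary Bayesian bandits (Lai, 1987). The reason is that a policy which always settles the decision must perform every relevant test with positive probability. That fact alone gives a poor bound, since the probability can be exponentially small in $n$ and its reciprocal can have infinite prior mean. Our analysis pays only for its logarithm. Our contributions are as follows.

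1. We bound the Bayesian regret of the unmodified algorithm by $O(m^2n^5\log T)$. Every test is charged, and the benchmark is the optimal decision tree (Theorem 5.1).
2. We prove an $\Omega(\log T)$ lower bound for every instance on which there is anything to learn (Theorem 5.7).
3. In the sleeping semi-bandit model, with the regret definition of Rahbar et al. (2025), we replace $\sqrt{T\log T}$ by a power of $\log T$ (Theorem 6.1).
4. We obtain $O(\log T)$ regret for the greedy oracles W-IG and W-EC², measured against the same oracle run with the true parameters (Theorem 6.2).

The factors in $m$ and $n$ exceed the earlier $mn$, and we do not claim that they are optimal. They are polynomial in Theorems 5.1 and 6.1(a). The prefactor in Theorem 6.1(b) is exponential in $n$, and the one in Theorem 6.2 is not claimed to be polynomial.

## 2 Related Work

**Cost-efficient information acquisition.** Golovin et al. (2010) introduced EC² for identifying a decision region under a known distribution. Chen et al. (2017) and Rahbar et al. (2023) combined such methods with posterior sampling. Their bounds grow as $\sqrt T$ and are exponential in the number of tests.

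**Combinatorial semi-bandit algorithms.** Bayesian analyses following Russo and Van Roy (2014) give $\tilde O(\sqrt T)$ bounds for semi-bandits (Wen et al., 2015; Hüyük and Tekin, 2020). For sleeping arms, the worst-case bound of Huang et al. (2026) for a Gaussian variant of Thompson Sampling reads $\tilde O(n\sqrt{mT})$ in our notation. For unstructured bandits, Lai (1987) identified the asymptotic Bayesian rate $\log^2T$. Atsidakou et al. (2023) proved a finite-time version for BayesUCB by integrating gap-dependent bounds over the prior, and left the extension to Thompson Sampling open. We also integrate over the prior. However, there can be doubly exponentially many decision trees, so we avoid the minimum gap.

**Learning adaptive policies.** Agarwal et al. (2024) obtained $\tilde O(\sqrt T)$ regret for monotone stochastic problems under semi-bandit feedback. Harada et al. (2026) removed monotonicity, obtaining $\tilde O(\sqrt{nT})$ for Boolean function evaluation with independent tests and total cost one. Gupta et al. (2026) showed that this rate is tight for $k$-of-$n$ testing. These results are worst-case, and the hard instances change with $T$. Under a fixed Beta prior they give $\tilde O(\sqrt T)$, which we improve to $\Theta(\log T)$ while keeping a polynomial dependence on $n$.

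## 3 Problem Formulation

There are $n$ binary tests and $m$ labels. The base arms are the $d=mn$ pairs $a=(i,j)\in[n]\times[m]$. Whenever $a$ appears together with $i$ or $j$, we mean $a=(i,j)$. The parameters $\theta^*_a\sim\mathrm{Beta}(\alpha_a,\beta_a)$ are independent. Fix an integer $A\ge1$ such that all $\alpha_a,\beta_a$ lie in $[1/A,A]$. Throughout, $C$ denotes a constant that depends only on $A$ and may change between occurrences.

At step $t$, a context $z^{(t)}$ and a label $y^{(t)}$ are drawn from a known joint distribution with finite support, independently of $\theta^*$ and the past. Write $p_j=\Pr(y^{(t)}=j)>0$. Given the context and $y^{(t)}=j$, the test outcomes $x_i^{(t)}\sim\mathrm{Bernoulli}(\theta^*_{ij})$ are independent.

A *policy* assigns to each context a decision tree that performs each test at most once. The agent runs a policy $\pi_t$ from a fixed finite nonempty set $\Pi$, and then observes the label. The *transcript* of the step consists of the context, the label, and the performed tests with their outcomes. Test $i$ with outcome $o$ under label $j$ has a known cost $\mu_{ij}^{(o)}\in[0,1]$. Outside Section 6.1, we use only that the total cost is a known function of the transcript with values in $[0,n]$.

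Let $V_\pi(\theta)$ be the expected cost of $\pi$, which is affine in each coordinate of $\theta$. With $F(\theta)=\min_{\pi\in\Pi}V_\pi(\theta)$, the Bayesian regret is
$$\mathrm{BR}(T)=\mathbb E\sum_{t=1}^T\big[V_{\pi_t}(\theta^*)-F(\theta^*)\big].$$
We consider two cases.

**Interactive model.** There is no context. A known map $g$ on $\{0,1\}^n$ assigns outcome vectors to decision regions. A tree is *correct* if $g$ is constant on the inputs reaching each leaf. The set $\Pi$ consists of all correct trees, or of any nonempty subset of them. Test $i$ is *relevant* if flipping $x_i$ changes $g(x)$ for at least one $x$.

**Sleeping model.** The context consists of the label and a nonempty family $\mathcal I^{(t)}$ of feasible test sets. The set $\Pi$ contains all rules that select a member of the family. Then $\mathrm{BR}(T)$ is the Bayesian regret of Rahbar et al. (2025).

The interactive model describes how the oracles of Rahbar et al. (2025) operate. The sleeping model is the one their proof uses, since that proof needs the feasible sets to carry no new information about parameters or outcomes.

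Two points about this formalization deserve mention. First, we distinguish the label from the region $g(x)$, because under Beta priors every outcome vector is possible under every label. Second, the interactive benchmark is the best tree, because the cheapest certificate of the realized outcomes is unattainable. For the OR of two unit-cost tests, every correct tree pays 2 on one of the inputs $01$ and $10$, although both have certificates of cost 1. Regret against certificates is therefore linear even when $\theta^*$ is known.

## 4 Thompson Sampling for ODM

An *oracle* is a measurable map $O:(0,1)^d\to\Pi$. It is *exact* if $V_{O(\theta)}(\theta)=F(\theta)$ for all $\theta$. We analyze the procedure of Rahbar et al. (2025).

> **Algorithm 1.** For $t=1,2,\dots$:
> 1. Draw each $\theta_a^{(t)}$ independently from the current Beta distribution of arm $a$.
> 2. Run $\pi_t=O(\theta^{(t)})$ and observe the label $j=y^{(t)}$.
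> 3. For each performed test $i$, add $(x_i^{(t)},1-x_i^{(t)})$ to the Beta parameters of arm $(i,j)$.

The likelihood of a transcript with label $j$ is proportional to the product of $\theta_{ij}^{x_i}(1-\theta_{ij})^{1-x_i}$ over the performed tests. Step 3 therefore computes the exact posterior. Given the history, $\theta^*$ and $\theta^{(t)}$ are independent draws from the same product distribution. In particular, they are exchangeable.

As in the original theorem, the oracle is exact, except in Section 6.2. Exact optimization is intractable in general, but takes polynomial time for classical $k$-of-$n$ testing (Ben-Dov, 1981).

## 5 Theoretical Analysis

**Theorem 5.1.** *In the interactive model, suppose that every test is relevant. For all $T\ge1$, Algorithm 1 satisfies*
$$\mathrm{BR}(T)\le C\,m^2n^3\min\{n,\log(eT)\}^2\log(eT)\le C\,m^2n^5\log(eT).$$
*Without the relevance assumption, $\mathrm{BR}(T)\le C\,m^2n^4\log^2(eT)$.*

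*Proof.* Up to and including Eq. (3), the argument applies to the general model of Section 3. Define
$$q_a(\pi,\theta)=\Pr\nolimits_\theta(\pi\text{ performs test }i\mid y=j).$$
Whether test $i$ is performed does not depend on its own outcome. Hence $q_a$ depends on $\theta$ only through $\theta_{-a}$, the vector of the other coordinates. Let $q_a^{\min}$ be its minimum over $\Pi$, and let $q_a^+$ be its smallest positive value over $\Pi$, or 1 if there is none. Put
$$L_a=1+\log\min\{T,1/q_a^{\min}\},\qquad K_a=1+\log\min\{T,1/q_a^+\}.$$
These are functions of $\theta_{-a}$. Inside expectations they are evaluated at $\theta^*_{-a}$.

We use the Hellinger distance $\big(\sum(\sqrt P-\sqrt Q)^2\big)^{1/2}$, which bounds total variation from above. Let $\eta(x,x')$ be this distance between $\mathrm{Bernoulli}(x)$ and $\mathrm{Bernoulli}(x')$. Let $H_\pi=H_\pi(\theta,\theta')$ be the distance between the transcript laws of $\pi$ under $\theta$ and $\theta'$. Write $h=\theta'-\theta$.

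We first linearize the cost of a policy. The proof of the next lemma is in Appendix B.1.

**Lemma 5.2.** *For every policy $\pi$ and all $\theta,\theta'\in(0,1)^d$:*

*(a) $|\partial_aV_\pi(\theta)|\le np_j\,q_a(\pi,\theta)$.*

*(b) There are numbers $W_a$ such that $V_\pi(\theta')-V_\pi(\theta)=\sum_ah_aW_a$ and*
$$\sum_a|h_a|\,|W_a-\partial_aV_\pi(\theta)|\le12n^2H_\pi^2,\qquad\sum_a|h_a|\,|W_a-\partial_aV_\pi(\theta')|\le4n^2H_\pi^2.$$

*(c) $H_\pi^2\le13\sum_ap_j\,q_a(\pi,\theta)\,\eta(\theta_a,\theta'_a)^2$.*

For an ordered pair $(\theta,\theta')$, let $\pi=O(\theta)$ and $\pi'=O(\theta')$. Let $u_a=\partial_aV_\pi(\theta)$ and $u_a'=\partial_aV_{\pi'}(\theta)$, so that both slopes are taken at the first point. Define
$$\Delta=V_{\pi'}(\theta)-V_\pi(\theta)\ge0,\qquad X_a=|h_a|\min\{|u_a-u'_a|,|u'_a|\},\qquad\hat X_a=X_a\mathbf 1\{\Delta<4dX_a\}.$$
A superscript $(t)$ on these quantities means evaluation at $(\theta^*,\theta^{(t)})$. Thus $\mathrm{BR}(T)=\sum_t\mathbb E\Delta^{(t)}$.

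The following decomposition involves only tests that the played policy can perform. Discarding small terms is the clipping idea of Wang and Chen (2017) and Simchowitz and Jamieson (2019). We apply it to the symmetrized regret, which removes the need for optimism.

**Lemma 5.3.** $\ \mathbb E\Delta^{(t)}\le2\sum_a\mathbb E\hat X_a^{(t)}+32n^2\,\mathbb EH_{\pi_t}^2(\theta^*,\theta^{(t)})$.

*Proof.* Let $W_a$ and $W'_a$ be the numbers of Lemma 5.2(b) for $\pi$ and $\pi'$. Then
$$R:=\Delta(\theta,\theta')+\Delta(\theta',\theta)=\sum_ah_a(W_a-W'_a).$$
For any real $W,W'$, the triangle inequality gives
$$|W-W'|\le\min\{|W-W'|,|W'|\}+\min\{|W-W'|,|W|\}.$$
Each minimum is 1-Lipschitz in $(W,W')$ for the $\ell_1$ norm. Replace $W_a,W_a'$ by the derivatives at $\theta$ in the first minimum, and by the derivatives at $\theta'$ in the second. Lemma 5.2(b) yields
$$R\le\sum_a\big[X_a(\theta,\theta')+X_a(\theta',\theta)\big]+16n^2(H_\pi^2+H_{\pi'}^2).$$
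Among the $2d$ terms $X_a$, those that are at most $R/(4d)$ sum to at most $R/2$. Every other term equals its clipped version, because $R$ is at least both values of $\Delta$. Hence
$$R/2\le\sum_a\big[\hat X_a(\theta,\theta')+\hat X_a(\theta',\theta)\big]+16n^2(H_\pi^2+H_{\pi'}^2).$$
Take expectations at the exchangeable pair $(\theta^*,\theta^{(t)})$. ∎

Next, $\hat X_a$ can be large only if $\theta_a$ is near a point where the optimal policy changes. Varying one coordinate at a time is the idea behind the isolation lemma (Mulmuley et al., 1987). Here there may be many change points, but they can be weighted so that their total mass is small. The proof is in Appendix B.2.

**Lemma 5.4.** *Fix $a$ and $\theta_{-a}$. Let $b>0$ satisfy $|\partial_aV_\pi|\le b\,q_a(\pi,\theta)$ for all $\pi\in\Pi$. There is a measure $\lambda$ on $\mathbb R$ of total mass at most $2K_a$ such that, for all $\theta_a$ and $\theta'$,*
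$$\hat X_a\le\frac bT+4b\,q_a(\pi',\theta)\,|h_a|\;\lambda\big\{\tau:|\theta_a-\tau|\le8d|h_a|\big\}.$$

Put $v(x)=\min\{x,1-x\}$ and $w(x,r)=r^2+2r\sqrt{v(x)}$. For $P,Q\ge0$ we have
$$|P-Q|\le(\sqrt P-\sqrt Q)^2+2\sqrt P\,|\sqrt P-\sqrt Q|.\tag{1}$$
Applying this to the less likely outcome under $\theta_a$ gives $|h_a|\le w\big(\theta_a,\eta(\theta_a,\theta_a')\big)$. The prior enters through the following estimate, proved in Appendix B.3.

**Lemma 5.5.** *For all $r>0$, $\kappa\ge1$ and $\tau\in\mathbb R$, with $w=w(\theta_a^*,r)$,*
$$\mathbb E\big[w\,\mathbf 1\{|\theta^*_a-\tau|\le\kappa w\}\big]\le C\kappa r^2.$$

Let $I_a^{(t)}$ indicate that arm $a$ is observed at step $t$, and let $\eta_a^{(t)}=\eta(\theta^*_a,\theta_a^{(t)})$. Given $\theta^*$, $\theta^{(t)}$ and the history, $I_a^{(t)}$ has mean $p_jq_a(\pi_t,\theta^*)$.

The samples that lead to an observation may be atypical. However, on average at most $1/q_a^{\min}$ steps with label $j$ are needed for each new observation. This selection therefore costs only the factor $L_a$ below. The proof is in Appendix B.4.

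**Lemma 5.6.** *Let $\Phi(\theta,r)\ge0$ be nondecreasing in $r$, and suppose that $\mathbb E[\Phi(\theta^*,r)\mid\theta^*_{-a}]\le B(\theta^*_{-a})\,r^2$ for all $r>0$. For any oracle, exact or not,*
$$\mathbb E\sum_{t=1}^TI_a^{(t)}\,\Phi(\theta^*,\eta_a^{(t)})\le C\,\mathbb E[BL_a]\log(eT).$$

We now sum the terms of Lemma 5.3. Lemma 5.2(c) and Lemma 5.6 with $\Phi=r^2$ give
$$\sum_{t=1}^T\mathbb EH^2_{\pi_t}(\theta^*,\theta^{(t)})\le C\log(eT)\sum_a\mathbb EL_a.\tag{2}$$
For the clipped terms, apply Lemma 5.4 with $b=np_j$ and set
$$\Phi(\theta,r)=w(\theta_a,r)\;\lambda\{\tau:|\theta_a-\tau|\le8d\,w(\theta_a,r)\}.$$
The measure $\lambda$ depends only on $\theta_{-a}$. Integrating Lemma 5.5 against it shows that Lemma 5.6 applies with $B=CdK_a$. Therefore
$$\sum_{t=1}^T\mathbb E\hat X_a^{(t)}\le np_j+4n\,\mathbb E\sum_{t=1}^TI_a^{(t)}\Phi(\theta^*,\eta_a^{(t)})\le Cnd\,\mathbb E[K_aL_a]\log(eT).$$
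Since $K_a\ge1$, we obtain
$$\mathrm{BR}(T)\le C\,mn^2\log(eT)\sum_a\mathbb E[K_aL_a].\tag{3}$$

It remains to bound $K_a$ and $L_a$ in the interactive model. Under label $j$, every pattern of outcomes of the tests other than $i$ has probability at least
$$Z_a=\prod_{k\ne i}v(\theta^*_{kj}).$$
Each $q_a(\pi,\theta^*)$ is a sum of such probabilities, so $q_a^+\ge Z_a$.

If test $i$ is relevant, there is a pattern on which $g$ depends on $x_i$. Every correct tree performs test $i$ on that pattern, since otherwise two inputs from different regions would reach the same leaf. In this case $q_a^{\min}\ge Z_a$ as well.

Finally, $\mathbb E\log^2(1/v(\theta^*_{kj}))\le C$, so Minkowski's inequality gives $\mathbb E(1+\log(1/Z_a))^2\le Cn^2$. Also $K_a,L_a\le\log(eT)$. Thus $\mathbb E[K_aL_a]\le C\min\{n,\log(eT)\}^2$ for a relevant test, and $\mathbb E[K_aL_a]\le Cn\log(eT)$ for any test. Substituting into (3) proves both claims. ∎

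The remaining logarithm cannot be removed on any nontrivial instance.

**Theorem 5.7.** *Fix an instance of the model of Section 3. If one policy is optimal for all $\theta$, Algorithm 1 has zero regret. Otherwise there is $c>0$, depending on the instance, such that every agent that chooses its policies from $\Pi$ satisfies*
$$\liminf_{T\to\infty}\mathrm{BR}(T)/\log T\ge c.$$

*Proof.* Distinct polynomials agree only on a null set. So if $\pi_0$ is always optimal, then almost surely $V_{\pi_t}\equiv V_{\pi_0}$, which proves the first claim.

Suppose that no policy is always optimal. The function $F$ is concave and Lipschitz in each coordinate, and so is $\bar F_a(x)=\mathbb EF(x,\theta^*_{-a})$. If every $\bar F_a$ were affine, concavity and continuity would make $F$ affine in each coordinate, hence a polynomial. As $F$ equals some $V_\pi$ on a set of positive measure, that policy would always be optimal. So for some $a$ there is a nonzero finite measure $\nu$ on $(0,1)$ with
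$$\bar F_a(x)=c_0+c_1x-\int(x-\tau)^+\,\nu(d\tau).$$

Draw the successive observations of arm $a$ in advance. Let $\xi$ be the first $t$ of them, and let $\bar\theta=\mathbb E[\theta^*_a\mid\xi]$. Given $\xi$ and $\theta^*_{-a}$, the policy $\pi_t$ is independent of $\theta_a^*$. Since $V_\pi$ is affine in $\theta_a$, it follows that $\mathbb EV_{\pi_t}(\theta^*)\ge\mathbb E\bar F_a(\bar\theta)$. The regret at step $t$ is therefore at least $\int J_t\,d\nu$, where
$$J_t(\tau)=\mathbb E(\theta_a^*-\tau)^+-\mathbb E(\bar\theta-\tau)^+=\mathbb E\min\big\{\mathbb E[(\theta_a^*-\tau)^+\mid\xi],\ \mathbb E[(\tau-\theta_a^*)^+\mid\xi]\big\}.$$

We bound $J_t$ by Le Cam's two-point argument. Let $f$ be the prior density of $\theta_a^*$, and let $P_x$ be the law of $\xi$ given $\theta_a^*=x$. Then
$$J_t(\tau)\ge\int_0^{v(\tau)}s\,\min\{f(\tau+s),f(\tau-s)\}\sum_\xi\min\{P_{\tau+s}(\xi),P_{\tau-s}(\xi)\}\,ds.$$
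The inner sum is at least $1-\sqrt t\,\eta(\tau+s,\tau-s)$, and $\eta(\tau+s,\tau-s)\sim s/\sqrt{\tau(1-\tau)}$ as $s\to0$. Restricting the integral to $s\le\sqrt{\tau(1-\tau)/t}$ gives
$$\liminf_{t\to\infty}tJ_t(\tau)\ge\tfrac16\,\tau(1-\tau)f(\tau).$$
Fatou's lemma and summation over $t$ prove the claim with $c=\frac16\int\tau(1-\tau)f(\tau)\,\nu(d\tau)>0$. ∎

## 6 Extensions

### 6.1 Extension to Sleeping Arms

In the sleeping model, the exact oracle returns a feasible set of minimum expected cost under the sampled parameters. Ties are broken by a fixed order on the subsets of $[n]$.

**Theorem 6.1.** *In the sleeping model, Algorithm 1 satisfies the following for all $T\ge1$.*

*(a) For i.i.d. contexts, $\mathrm{BR}(T)\le C\,mn^2\log^3(eT)$.*

*(b) If the label and the feasible family at each step are arbitrary functions of the history, the Bayesian regret against the best feasible set of each step is at most $C\,mn^23^n\log^2(eT)$.*

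Part (a) is smaller than $mn\sqrt{T\log T}$ once $T/\log^5(eT)\ge Cn^2$.

*Proof.* (a) The steps with a given label form a copy of the problem with $m=1$. At most $T$ of them occur by time $T$, and each has nonnegative regret. So it suffices to prove the bound for $m=1$, where $d=n$.

Now $V_\pi$ is affine in the whole vector $\theta$, and $|\partial_aV_\pi|\le q_a$. Taking $W_a=\partial_aV_\pi$ shows that Lemma 5.3 holds without the Hellinger term. Lemma 5.4 applies with $b=1$. The derivation of (3) then gives
$$\mathrm{BR}(T)\le Cn\log(eT)\sum_a\mathbb E[K_aL_a]\le Cn^2\log^3(eT).$$

(b) Given the history, the problem at step $t$ is affine and involves $n$ base arms. Lemma 5.3 applies to it with $d=n$ and without the Hellinger term. Let $S$ be the optimal set, $S'$ the played set, and $c_a=\mu_a^{(1)}-\mu_a^{(0)}$. Then $X_a=|c_ah_a|\,\mathbf 1\{i\in S'\setminus S\}$.

If $X_a>0$, then $\Delta=c_a(\theta^*_a-\tau)$, where $\tau$ is determined by $\theta^*_{-a}$ and the two sets $S'\setminus S$ and $S\setminus S'$. So $\tau$ belongs to a set $\mathcal T$ of at most $3^{n-1}$ points that depends only on $\theta^*_{-a}$. Consequently
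$$\hat X_a^{(t)}\le I_a^{(t)}|h_a|\sum_{\tau\in\mathcal T}\mathbf 1\{|\theta_a^*-\tau|\le4n|h_a|\}.$$
As noted in Appendix B.4, Lemma 5.6 holds for such contexts with $\log(eT)$ in place of $L_a$. By Lemma 5.5 we may take $B=Cn3^n$. Summing over the $mn$ arms completes the proof. ∎

### 6.2 Extension to Approximate Oracles

An oracle has *at most $k$ switches* if every axis-parallel segment of $(0,1)^d$ splits into at most $k+1$ intervals on which the oracle is constant.

Consider W-IG and W-EC² of Rahbar et al. (2025), with positive costs, all hypotheses enumerated, and fixed tie-breaking. Their output is determined by finitely many comparisons between expressions built from arithmetic operations and logarithms. The real exponential field is o-minimal (Wilkie, 1996). In an o-minimal structure, the members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of components (van den Dries, 1998, Chapter 3). Both oracles therefore have at most $k$ switches for some finite $k$.

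**Theorem 6.2.** *In the interactive model, suppose that all tests are relevant, all prior parameters exceed 1, and $O$ has at most $k$ switches. There is a constant $C'$, independent of $T$, such that*
$$\mathbb E\sum_{t=1}^T\big[V_{\pi_t}(\theta^*)-V_{O(\theta^*)}(\theta^*)\big]\le C'\log(eT).$$

This covers the $\mathrm{Beta}(2,2)$ prior used in the experiments of Rahbar et al. (2025).

*Proof.* Write $(\theta,\theta')=(\theta^*,\theta^{(t)})$, and let $D_a(\theta)$ be $\partial_aV_\pi(\theta)$ for $\pi=O(\theta)$. By exchangeability and Lemma 5.2(b), the expectation of the $t$-th term equals
$$\mathbb E\big[V_{O(\theta)}(\theta')-V_{O(\theta)}(\theta)\big]\le\sum_a\mathbb E[h_aD_a(\theta)]+12n^2\,\mathbb EH^2_{\pi_t}.$$
Eq. (2) holds for any oracle and bounds the sum of the Hellinger terms.

The posterior is a product, so exchanging $\theta_a$ and $\theta_a'$ alone preserves the joint law. Let $\mathcal T$ be the set of at most $k$ switch points for the given $\theta_{-a}$. For a fixed policy, $\partial_aV_\pi$ does not depend on $\theta_a$. Hence Lemma 5.2(a) gives
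$$\mathbb E[h_aD_a(\theta)]=\tfrac12\,\mathbb E\big[h_a\big(D_a(\theta)-D_a(\theta_a',\theta_{-a})\big)\big]\le np_j\,\mathbb E\Big[|h_a|\sum_{\tau\in\mathcal T}\mathbf 1\{|\theta_a-\tau|\le|h_a|\}\Big].$$
Insert the factor $q_a(\pi_t,\theta)/q_a^{\min}\ge1$ and apply Lemmas 5.5 and 5.6 with $B=Ck/q_a^{\min}$. The sum over $t$ is at most
$$Cnk\log(eT)\;\mathbb E\big[(1+\log(1/Z_a))/Z_a\big].$$
The expectation is finite because all prior parameters exceed 1. ∎

## 7 Conclusion

When every test is relevant, Thompson Sampling with Beta priors has Bayesian regret $\Theta(\log T)$ on every nontrivial interactive instance. The upper bound holds at all horizons with a polynomial prefactor, although some tests may be reached with exponentially small probability. The optimal exponents of $m$ and $n$ remain open, as does a polynomial prefactor for the greedy oracles.

## A Nomenclature

| Notation | Description |
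|---|---|
| $a=(i,j)$, $d=mn$ | Base arm, number of base arms |
| $V_\pi$, $F$ | Expected cost of $\pi$, optimal expected cost |
| $q_a$ | Probability of performing test $i$ under label $j$ |
| $q_a^{\min}$, $q_a^+$ | Smallest and smallest positive value of $q_a$ over $\Pi$ |
| $L_a$, $K_a$ | One plus the truncated logarithm of $1/q_a^{\min}$ and of $1/q_a^+$ |
| $\eta$, $H_\pi$ | Hellinger distance for one test and for a transcript |
| $v(x)$, $w(x,r)$ | $\min\{x,1-x\}$ and $r^2+2r\sqrt{v(x)}$ |

## B Additional Proofs

### B.1 Proof of Lemma 5.2

View the transcript as a path in a tree whose root branches on $(z,y)$. Every other internal node $s$ is a *test node*, with a base arm $a(s)$ and children $s0$ and $s1$. The test nodes occupy at most $n$ levels, and sums over $s$ range over them.

Let $P$ and $Q$ be the laws under $\theta$ and $\theta'$. Write $P(s)$ for the probability of reaching $s$, and $c_P(s)\in[0,n]$ for the expected total cost given that $s$ is reached. Define $Q(s)$ and $c_Q(s)$ in the same way. Note that $\sum_{s:a(s)=a}P(s)=p_jq_a(\pi,\theta)$.

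Telescoping $c_Q$ along a path drawn from $P$ gives the usual value-difference identity (as in Osband et al., 2013):
$$V_\pi(\theta')-V_\pi(\theta)=\sum_ah_aW_a,\qquad W_a=\sum_{s:a(s)=a}P(s)\,[c_Q(s1)-c_Q(s0)].$$
Letting $\theta'\to\theta$ along coordinate $a$ gives
$$\partial_aV_\pi(\theta)=\sum_{s:a(s)=a}P(s)\,[c_P(s1)-c_P(s0)],$$
which proves (a).

**Part (b).** Let $H_s$ be the Hellinger distance between the two transcript laws conditioned on reaching $s$. It is zero at leaves. Let $\eta_s=\eta(\theta_{a(s)},\theta'_{a(s)})$. The total variation bound and data processing give
$$|h_{a(s)}|\le\eta_s\le H_s,\qquad|c_P(s)-c_Q(s)|\le n\min\{1,H_s\}.$$
For sums over a single level,
$$\sum_s\big(\sqrt{P(s)}-\sqrt{Q(s)}\big)^2\le H_\pi^2,\qquad\sum_sP(s)H_s^2\le4H_\pi^2,\qquad\sum_sQ(s)H_s^2\le4H_\pi^2.\tag{4}$$
To see this, let $\phi$ and $\phi'$ be the restrictions of $\sqrt P$ and $\sqrt Q$ to the leaves below $s$. Then
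$$\big|\|\phi\|-\|\phi'\|\big|\le\|\phi-\phi'\|,\qquad\|\phi\|\,\Big\|\frac{\phi}{\|\phi\|}-\frac{\phi'}{\|\phi'\|}\Big\|\le2\|\phi-\phi'\|.$$
Square these inequalities and sum over the level. The third bound in (4) follows by symmetry.

For $o\in\{0,1\}$ let $e_o=|\sqrt{P(o\mid s)}-\sqrt{Q(o\mid s)}|$, so that $e_0^2+e_1^2=\eta_s^2$. By (1) and the AM–GM inequality,
$$|h_{a(s)}|\min\{1,H_{so}\}\le2e_o^2+P(o\mid s)H_{so}^2.$$
Therefore
$$\sum_a|h_a||W_a-\partial_aV_\pi(\theta)|\le n\sum_s\Big[2P(s)\eta_s^2+\sum_oP(so)H_{so}^2\Big]\le3n\sum_sP(s)H_s^2\le12n^2H_\pi^2.$$
For the second estimate,
$$\sum_a|h_a||W_a-\partial_aV_\pi(\theta')|\le n\sum_sH_s\,|P(s)-Q(s)|.$$
Factor $|P-Q|=|\sqrt P-\sqrt Q|(\sqrt P+\sqrt Q)$. By Cauchy–Schwarz and (4), each level contributes at most $4H_\pi^2$ to the last sum. This proves (b).

**Part (c).** This is a known form of subadditivity (Jayram, 2009; Foster et al., 2024). We include a short proof. Put $\Lambda=\sum_sP(s)\eta_s^2$, which equals the sum on the right side of (c).

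Along a path drawn from $P$, with test nodes $s_l$ and outcomes $o_l$, let
$$Y_l=\sqrt{Q(o_l\mid s_l)/P(o_l\mid s_l)}-1.$$
Given $s_l$, the variable $Y_l$ has mean $-\eta_{s_l}^2/2$ and second moment $\eta_{s_l}^2$. The martingale sum $M=\sum_l(Y_l+\eta_{s_l}^2/2)$ thus satisfies $\mathbb EM^2\le\Lambda$. We claim that
$$\prod_l(1+Y_l)\ge1+\sum_lY_l-M^2-5\sum_lY_l^2.$$
If all $Y_l\ge-1/2$, this follows from $\log(1+y)\ge y-y^2$ and $e^x\ge1+x$. Otherwise the right side is at most $1+M-M^2-5/4\le0$. Taking expectations gives $1-H_\pi^2/2\ge1-13\Lambda/2$. ∎

### B.2 Proof of Lemma 5.4

With $\theta_{-a}$ fixed, extend each affine function $x\mapsto V_\pi(x,\theta_{-a})$ to $\mathbb R$, and let $G$ be their minimum. Then $G$ is concave and piecewise affine, with slopes in $[-b,b]$. Set
$$\varepsilon=b\max\{q_a^+,1/T\},\qquad\psi(u)=\int_0^u\frac{ds}{\max\{|s|,\varepsilon\}}.$$
Let $\lambda$ place mass $\psi(G'_-(\tau))-\psi(G'_+(\tau))$ at each breakpoint $\tau$ of $G$. Its total mass is at most $\psi(b)-\psi(-b)=2K_a$.

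Write $x=\theta_a$, $u=u_a$, $u'=u'_a$ and $q=q_a(\pi',\theta)$. If $q<1/T$, then $\hat X_a\le|u'|\le b/T$. So assume that $q\ge1/T$ and $\hat X_a>0$. Put
$$M=bq\ge\max\{|u'|,\varepsilon\},\qquad\delta=|u-u'|>0,\qquad\zeta=8d|h_a|>0.$$
The clipping condition gives $\Delta<4d|h_a|\delta=\zeta\delta/2$.

Suppose that $u'<u$. The other case is symmetric, with the interval $[x-\zeta,x]$. Evaluating the line of $\pi'$ at $x+\zeta$ gives
$$G(x+\zeta)\le G(x)+\Delta+\zeta u'<G(x)+\zeta\,\frac{u+u'}2.$$
By concavity, $G'_+(x+\zeta)\le(u+u')/2$. Since $\pi$ is optimal at $x$, we also have $G'_-(x)\ge u$. Between $u'$ and $u$, the derivative of $\psi$ is at least $1/(M+\delta)$. Hence
$$\lambda([x,x+\zeta])\ge\psi(u)-\psi\Big(\frac{u+u'}2\Big)\ge\frac{\delta}{2(M+\delta)}\ge\frac{\min\{\delta,M\}}{4M}.$$
It follows that $\hat X_a\le|h_a|\min\{\delta,M\}\le4M|h_a|\,\lambda([x,x+\zeta])$. ∎

### B.3 Proof of Lemma 5.5

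The prior density $f$ satisfies
$$x(1-x)f(x)=\int_0^x\big(\alpha_a-(\alpha_a+\beta_a)s\big)f(s)\,ds\le A,$$
so $f(x)\le2A/v(x)$.

Where $\sqrt{v(x)}\le6\kappa r$, we have $w(x,r)\le13\kappa r^2$. Such points contribute at most $13\kappa r^2$.

At all other points, $w\le3r\sqrt{v(x)}$ and $\kappa w\le v(x)/2$. Since $v$ is 1-Lipschitz, the condition $|x-\tau|\le\kappa w$ then forces $\tau\in(0,1)$ and $\frac23v(\tau)\le v(x)\le2v(\tau)$. Thus
$$w\le w_0:=3r\sqrt{2v(\tau)},\qquad f(x)\le3A/v(\tau),\qquad|x-\tau|\le\kappa w_0.$$
These points contribute at most $w_0\cdot2\kappa w_0\cdot3A/v(\tau)=108A\kappa r^2$. ∎

### B.4 Proof of Lemma 5.6

Given $\theta^*$, each observation of arm $a$ is a fresh Bernoulli variable. We may therefore draw its successive outcomes $\xi_1,\xi_2,\dots$ in advance. In the first two steps below we condition on $\theta^*$ and write $x=\theta_a^*$.

**Step 1: one posterior sample.** Fix $\ell\ge0$. Let $k=\xi_1+\dots+\xi_\ell$ and $\tilde x\sim\mathrm{Beta}(\alpha_a+k,\beta_a+\ell-k)$. For $x'\in(x,1)$, the Beta–binomial relation used by Agrawal and Goyal (2012) gives
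$$\Pr(\tilde x>x'\mid k)\le\Pr\big(\mathrm{Bin}(\ell,x')<k+A\mid k\big).$$
Indeed, this is trivial if $k+A>\ell$. Otherwise $\tilde x$ is stochastically dominated by $\mathrm{Beta}(k+A,\ell-k-A+1)$, the law of the $(k+A)$-th smallest of $\ell$ uniform variables.

Hence $\Pr(\tilde x>x')\le\Pr(U_1+\dots+U_\ell>-A)$, where the $U_l\in\{-1,0,1\}$ are i.i.d. with mean $x-x'$ and second moment
$$\sigma=x(1-x')+x'(1-x)\ge x'-x.$$
Apply Chernoff's bound with parameter $(x'-x)/(2\sigma)\le1/2$, using $e^s\le1+s+s^2$ for $|s|\le1$. This gives
$$\Pr(\tilde x>x')\le\exp\Big(\frac A2-\frac{\ell(x'-x)^2}{4\sigma}\Big).$$
Moreover,
$$\eta(x,x')^2\le(x'-x)^2\Big(\frac1{x+x'}+\frac1{2-x-x'}\Big)\le\frac{2(x'-x)^2}\sigma.$$
The lower tail is symmetric. The function $\eta(x,\cdot)$ is monotone on each side of $x$, and $\eta^2\le2$. So for all $r>0$,
$$\Pr\big(\eta(x,\tilde x)>r\big)\le\exp\big(A+1-(\ell+1)r^2/8\big).\tag{5}$$

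**Step 2: the sample at an observation time.** Let $N_t$ be the number of observations of $a$ before step $t$. Let $\rho_\ell$ be the value of $\eta_a^{(t)}$ at the step $t\le T$ of the $(\ell+1)$-th observation, or zero if there is no such step. Put
$$\Gamma=\Pr\big(\eta(x,\tilde x)>r\mid\xi_1,\dots,\xi_\ell\big).$$
On $\{N_t=\ell\}$, the variable $\Gamma$ is determined by the history and equals the conditional probability that $\eta_a^{(t)}>r$. An observation of $a$ requires $y^{(t)}=j$, which is independent of the history and of the sample. Hence
$$\Pr(\rho_\ell>r)\le p_j\sum_{t\le T}\mathbb E\big[\mathbf 1\{N_t=\ell\}\Gamma\big].$$
The right side is at most $T\,\mathbb E\Gamma$.

On the other hand, given the history, $I_a^{(t)}$ has mean at least $p_jq_a^{\min}$. At most one step has both $N_t=\ell$ and $I_a^{(t)}=1$. Thus
$$p_jq_a^{\min}\sum_{t\le T}\mathbb E\big[\mathbf 1\{N_t=\ell\}\Gamma\big]\le\mathbb E\Big[\Gamma\sum_{t\le T}I_a^{(t)}\mathbf 1\{N_t=\ell\}\Big]\le\mathbb E\Gamma.$$
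Combining the two bounds with (5) yields
$$\Pr(\rho_\ell>r)\le\exp\big(L_a+A-(\ell+1)r^2/8\big).$$

If the contexts and labels are arbitrary functions of the history, dropping the requirement $y^{(t)}=j$ still gives $\Pr(\rho_\ell>r)\le T\,\mathbb E\Gamma$. The rest of the proof then holds with $\log(eT)$ in place of $L_a$.

**Step 3: averaging over the prior.** Let $E$ be a standard exponential variable independent of $\theta^*$. By Step 2, given $\theta^*$, the variable $\rho_\ell$ is stochastically dominated by
$$r_\ell=\sqrt{8(L_a+A+E)/(\ell+1)}.$$
The pair $(r_\ell,\theta^*_{-a})$ is independent of $\theta_a^*$. Since $\Phi$ is nonnegative and nondecreasing in $r$,
$$\mathbb E\sum_{t\le T}I_a^{(t)}\Phi(\theta^*,\eta_a^{(t)})\le\sum_{\ell=0}^{T-1}\mathbb E\,\Phi(\theta^*,r_\ell)\le\sum_{\ell=0}^{T-1}\frac{8\,\mathbb E[B(L_a+A+1)]}{\ell+1}\le C\,\mathbb E[BL_a]\log(eT).\qquad∎$$
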